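# Computing the error of the Laplace approximation when it is not small

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the KL divergence between a Gaussian $g$, such as the Laplace approximation, and a log-concave density $f$ by an explicit combination of Gaussian averages. The bound is finite in every dimension, has no remainder term, and requires no quantity to be small. It acts as a log-Sobolev inequality in which the average curvature of $-\log f$ replaces the minimal curvature. When the curvature is bounded above, the bound is tight up to a dimension-free factor. In that case we also estimate the divergence to any precision, using a number of gradient evaluations with no explicit dependence on the dimension. Both results apply to logistic regression with dimension proportional to the sample size.

Let $f\propto e^{-\phi}$ be a posterior density on $\mathbb R^d$ with mode $\theta^\star$. Its Laplace approximation is $g=N(\theta^\star,\Sigma)$, where $\Sigma^{-1}=\nabla^2\phi(\theta^\star)$. The error $KL(g,f)=E_g\log(g/f)$ is a Gaussian average plus the logarithm of the normalizing constant of $f$. Variational methods bound this constant from below, but certifying $g$ requires a bound from above.

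Dehaene (2017) proposed such a bound for log-concave $f$, in terms of the third derivative of $\phi$. Its computable form drops higher-order terms. Dehaene (2019) related $KL(g,f)$ to the variance of $\log(f/g)$ under $g$, in a limit where the third derivative vanishes. Non-asymptotic bounds followed from Spokoiny (2022), Kasprzak, Giordano and Broderick (2022), Katsevich (2023), and Katsevich and Spokoiny (2025). Several of these do not need log-concavity. However, they rely on suprema of higher derivatives, and for a typical model with $n$ observations they are informative only when $d^2\ll n$. Katsevich and Katsevich (2026) go furthest. They expand the log normalizing constant with remainder $O(d^{k+1}/n^k)$ for any fixed $k$, provided this quantity is small, and with constants that are not explicit.

All these results treat $f$ as a perturbation of a Gaussian. We show that log-concavity makes this unnecessary.

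## 1 A non-perturbative Bernstein–von Mises theorem

**Assumptions.** The Gaussian $g=N(\theta^\star,\Sigma)$ may be arbitrary. We standardize it by setting $V(x)=\phi(\theta^\star+\Sigma^{1/2}x)$, and we use two assumptions.

1. *Shape*, assumed throughout: $\phi:\mathbb R^d\to\mathbb R$ is convex. So that Gaussian averages are finite, we also ask that $\phi$ grow at most exponentially.
2. *Bounded curvature*, not needed for the upper bound: $\nabla V$ is $L$-Lipschitz, with $L\ge1$.

**Strategy.** We first translate $g$ until the gradient of $V$ has mean zero. We then bound $V$ from below by its tangent plane at a Gaussian point, coupled with a sample from $f$. This leaves the entropy of $f$ to be compared with a correlation. We make the comparison by representing a linear image of $f$ as a Brownian motion with drift (Föllmer, 1985; Lehec, 2013). The linear map is the average Hessian. This choice removes the only term that would make our estimate diverge.

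To reach arbitrary precision, we integrate along the path $g^af^{1-a}$ (Gelman and Meng, 1998). The path loses strong log-concavity as $a\to0$. A transport estimate shows that this end contributes little, whatever the dimension.

**Averaging the derivatives.** Let $B\sim N(0,I)$. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the $L^2$ norm, and $c,C$ for positive absolute constants that may change from line to line. Define
$$\psi(v)=E\,V(v+B),\qquad m=\arg\min\psi,\qquad G=\psi(0)-\psi(m),\qquad M=\nabla^2\psi(m).$$
The average Hessian $M$ is always positive definite (Lemma 3). The non-linear part of the gradient is
$$\xi(x)=M^{-1}\nabla V(m+x)-x.$$
Its Hermite components $\xi_j$ vanish in degrees $j=0,1$. We measure it by
$$Q=\frac12\sum_{j\ge2}\frac{\|\xi_j\|^2}{j-1}\ \le\ \frac12E|\xi(B)|^2 .$$
Finally, let
$$S=\operatorname{var}\big[V(m+B)-\tfrac12|B|^2\big],\qquad J=E|\nabla V(m+B)-B|^2,\qquad \mathcal E=|m|^2+J.$$

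**Theorem 1** (A computable bound without smallness). *Let $\lambda\in(0,1]$ satisfy $M\succeq\lambda I$.*

*(a) Under the shape assumption alone,*
$$KL(g,f)\ \le\ \overline{KL}:=G+(\operatorname{tr}M-d-\log\det M)+Q\ \le\ G+\frac{\min(J,3S)}{2\lambda^2}<\infty. \tag{1}$$
*If $V$ is $C^3$, then $Q\le E|\nabla^3V(m+B)|^2/(4\lambda^2)$.*

*(b) If the curvature is also bounded by $L$, then*
$$KL(g,f)\ \ge\ G+\frac S{2L}\ \ge\ \frac{\lambda^2}{3L}\,\overline{KL}.$$

*(c) Suppose in addition that $\nabla^2\psi\succeq\lambda I$ on the ball of radius $r$ around $m$, and put $\kappa=(L+\sqrt{\mathcal E}/r)/\lambda$. For $0<\varepsilon<1/2$, the estimator $\widehat{KL}$ defined below uses on average at most $CL^2\varepsilon^{-9}\log^2(1/\varepsilon)$ evaluations of $V$ and $\nabla V$, and*
$$E\big|\widehat{KL}-KL(g,f)\big|\le C\kappa^4\varepsilon\,(\mathcal E+\sqrt{\mathcal E}).$$

The ball condition in (c) excludes no target with bounded curvature. With $\lambda_0=\min(1,\lambda_{\min}(M))$, it always holds for $\lambda=\lambda_0/2$ and $r=\lambda_0/L$ (Lemma 3).

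For comparison, the log-Sobolev inequality gives $G+J/(2\beta)$ if $\nabla^2V\succeq\beta I$ everywhere. Inequality (1) stays finite when $\beta=0$.

Dehaene's quantity is $\Delta_3(x,e)=\nabla^3V(x)[e,e,e]$, evaluated at $x=0$, with $e$ uniform on the sphere. Every symmetric tensor $T$ satisfies $E\big(T[B,B,B]^2\big)\ge6|T|^2$, so
$$Q\le\frac{d(d+2)(d+4)}{24\lambda^2}\,E\big[\Delta_3(m+B,e)^2\big].$$
Averaging over the base point thus removes the need for a fourth derivative or a remainder.

The theorem is simplest when $g$ minimizes $KL(\cdot,f)$ among Gaussians. The stationarity conditions are then $m=0$ and $M=I$ (Opper and Archambeau, 2009). Hence, however far $f$ is from a Gaussian,
$$KL(g,f)\le\min\Big\{\tfrac32\operatorname{var}_g\big[\log(f/g)\big],\ \tfrac14E|\nabla^3V(B)|^2\Big\}.$$

**Computability.** Evaluating $\overline{KL}$ takes one convex minimization in $\mathbb R^d$ and some Gaussian averages. No supremum of a derivative appears. Theorem 5 covers an inexact minimizer.

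The estimator $\widehat{KL}$ needs only $L$ and $\varepsilon$. Put $R(x)=V(x)-|x|^2/2$, $\eta=\varepsilon^4$ and $h=\eta/L^2$. Then $\widehat{KL}$ is the mean of $\lceil\varepsilon^{-5}\rceil$ independent copies of the following variable $K$.

1. Draw $a$ uniformly in $(0,1)$. If $a<\eta$, return $K=0$.
2. Let $N=\lceil2\log(1/\eta)/(ah)\rceil$. Draw independent uniform times $\tau_k\in[kh,(k+1)h]$ for $0\le k<N$. At these times and at $Nh$, simulate a stationary Ornstein–Uhlenbeck process $dX_t=-X_t\,dt+\sqrt2\,dB_t$.
3. Starting from $U_0=0$, iterate $U_{k+1}=U_k-h\big[U_k+(1-a)\nabla R(X_{\tau_k}+U_k)\big]$.
4. Return $K=R(X_{Nh})-R(X_{Nh}+U_N)$.

Appendix C shows that the translation by $m$ cannot be omitted from (1). It also shows that (c) is out of reach for methods that inspect $V$ only at the mode and at samples from $g$. Finally, the error in (c) must grow with the size of the problem: a fixed additive error requires $d^{1-o(1)}$ evaluations even for well-conditioned targets (Ge, Lee and Lu, 2020).

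**Example: logistic regression.** Take data $(y_i,\mathbf x_i)\in\{-1,1\}\times\mathbb R^d$ and the prior $N(0,\sigma_0^2I)$, so that
$$\phi(\theta)=\frac{|\theta|^2}{2\sigma_0^2}+\sum_{i=1}^n\log\big(1+e^{-y_i\theta\cdot\mathbf x_i}\big).$$
Let $g$ be the Laplace approximation. Write $\sigma(t)=1/(1+e^{-t})$, $z_i=\Sigma^{1/2}\mathbf x_i$ and $t_i=\theta^\star\cdot\mathbf x_i$.

Theorem 1 applies to every data set, with $L=\lambda_{\max}(\Sigma/\sigma_0^2+\frac14\sum_iz_iz_i^T)$. Both $\psi$ and $M$ are sums of one-dimensional integrals. Let $c_{ij}$ be the orthonormal Hermite coefficients of $s\mapsto\sigma(t_i+z_i\cdot m+|z_i|s)$. Then, for $j\ge2$,
$$\|\xi_j\|^2=\sum_{i,k}(z_i^TM^{-2}z_k)\,c_{ij}c_{kj}\Big(\frac{z_i\cdot z_k}{|z_i||z_k|}\Big)^j .$$
The bound therefore needs no sampling.

**Corollary 2.** *Let the $\mathbf x_i$ be independent $N(0,I)$ vectors, and let the labels follow the model with parameter $\theta_0$, $|\theta_0|=1$. If $\sigma_0\ge1$ and $1\le d\le cn$, then with probability at least $1-C/n$,*
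$$c\,d^2/n\le KL(g,f)\le\overline{KL}\le C\,d^2/n .$$
*On the same event, if $d\ge\sqrt n$, then $\widehat{KL}$ has mean relative error at most $C\varepsilon$ and average cost at most $C\varepsilon^{-9}\log^2(1/\varepsilon)$ evaluations, uniformly in $d$, $n$ and $\sigma_0$.*

## 2 Conclusion

For a log-concave target, the KL error of a Gaussian approximation can be certified from Gaussian averages whether or not that error is small. In logistic regression, the certificate has the correct order up to $d$ proportional to $n$, which lies beyond the expansions cited above.

We do not claim that the constants in (1) are optimal. The exponents in (c) are large, so that part is a statement about complexity, and (1) is the practical tool. The error in (c) is measured against $\mathcal E+\sqrt{\mathcal E}$. We have proved that this scale is comparable to the divergence only in the setting of Corollary 2.

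# Appendix: proofs and a detailed form of the bound

Appendix A proves parts (a) and (b) of Theorem 1, and Appendix B proves part (c). Appendix C gives two counter-examples. Appendix D proves Corollary 2.

The divergence is invariant under affine maps, so we take $f=e^{-V}/Z$ and $g=\gamma=N(0,I)$. We write $\gamma_v=N(v,I)$, $H$ for differential entropy, and $W_2$ for the quadratic Wasserstein distance. We use four published results.

- **Drift representation** (Lehec, 2013, Proposition 1, Theorem 2 and Lemma 10 of the arXiv version). Let $(B_t)$ be a Brownian motion and $u$ an adapted process. The law $\nu$ of $B_1+\int_0^1u_t\,dt$ satisfies $KL(\nu,\gamma)\le\frac12E\int_0^1|u_t|^2dt$. Every $\nu$ with $KL(\nu,\gamma)<\infty$ has such a representation with equality, on some filtered probability space.
- **Transport inequality** (Talagrand, 1996). $W_2^2(\nu,\gamma_v)\le2KL(\nu,\gamma_v)$.
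- **Poincaré inequality** (Brascamp and Lieb, 1976). If $\pi$ is $a$-strongly log-concave, then $\operatorname{var}_\pi F\le a^{-1}E_\pi|\nabla F|^2$.
- **Contraction** (Caffarelli, 2000; McCann, 1997). For such a $\pi$, the optimal map $T$ from $\gamma$ to $\pi$ is $a^{-1/2}$-Lipschitz. Its Jacobian is symmetric positive definite almost everywhere, and $H(\pi)=H(\gamma)+E\log\det\nabla T(B)$.

## A Bounding the KL divergence

### A.1 Gaussian averages

**Lemma 3.** *The function $\psi$ is smooth and has a unique minimizer. For every $v$, the matrix $\nabla^2\psi(v)=E[\nabla V(v+B)B^T]$ is positive definite, and*
$$KL(\gamma_v,f)=\psi(v)+\log Z-H(\gamma). \tag{2}$$
*The field $p(x)=\nabla V(m+x)-x$ has Hermite components $p_0=0$, $p_1(x)=(M-I)x$, and $p_j=M\xi_j$ for $j\ge2$. Moreover*
$$J=\sum_{j\ge1}\|p_j\|^2,\qquad S=\sum_{j\ge1}\frac{\|p_j\|^2}{j+1}. \tag{3}$$
*If the curvature is bounded by $L$, then $\nabla^2\psi(v)\succeq M-\frac L2|v-m|\,I$.*

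*Proof.* A convex function of at most exponential growth has a gradient almost everywhere, and the gradient has the same type of growth. So $\psi$ is smooth, and Gaussian integration by parts gives the formula for $\nabla^2\psi$. Since $V$ is convex and $e^{-V}$ is integrable, $V(x)\to\infty$ as $|x|\to\infty$. By Jensen's inequality $\psi\ge V$, so $\psi$ has a minimizer.

For a unit vector $e$ we have $e^T\nabla^2\psi(v)e=E[\partial_eV(v+B)\,e\cdot B]$. On every line parallel to $e$, the derivative $\partial_eV$ is nondecreasing and nonconstant. Conditionally on the line, its covariance with $e\cdot B$ is therefore positive. This proves positive definiteness, and hence uniqueness of $m$.

Equation (2) is the definition of the divergence. The formulas for $p_j$ follow from $\nabla\psi(m)=0$ and $M=E[\nabla V(m+B)B^T]$. A Hermite component $F_k$ of degree $k$ satisfies $\|\nabla F_k\|^2=k\|F_k\|^2$. Since $p$ is the gradient of $V(m+x)-|x|^2/2$, this gives (3).

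The last claim holds because $0\le e^T\nabla^2Ve\le L$ and $TV(\gamma_v,\gamma_m)\le|v-m|/2$. ∎

### A.2 Entropy against correlation

Entropy minus correlation is the functional behind moment measures (Santambrogio, 2016) and the symmetrized transport inequality of Fathi (2018). We need the following bound on it, which is uniform in $\nu$.

**Lemma 4.** *Let $\xi\in L^2(\gamma;\mathbb R^d)$ have no Hermite components of degree $0$ or $1$, and put $Q=\frac12\sum_{j\ge2}\|\xi_j\|^2/(j-1)$. Let $\nu$ have finite entropy and finite second moment. Then $X\sim\nu$ and $B\sim\gamma$ can be coupled so that*
$$H(\nu)\le H(\gamma)-d+E\big[X\cdot(B+\xi(B))\big]+Q .$$

*Proof.* Take the drift representation with equality. Thus $X=B+U$, where $B=B_1$ and $U=\int_0^1u_t\,dt$. We have $H(\nu)=H(\gamma)+\frac12(E|X|^2-d)-KL(\nu,\gamma)$. Expanding $|X|^2$ gives
$$H(\nu)=H(\gamma)+E[B\cdot U]-\frac12E\int_0^1|u_t-U|^2dt. \tag{4}$$

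The martingale $N_t=E[\xi(B_1)\mid\mathcal F_t]$ starts at $0$, and $q(t):=E|N_t|^2=\sum_{j\ge2}t^j\|\xi_j\|^2$. For $t\in(0,1]$, define the anticipating process
$$w_t=\int_0^1k(t,s)\,dN_s,\qquad k(t,s)=\begin{cases}1,&s\le t,\\-(1-s)/s,&s>t.\end{cases}$$
It satisfies $E[w_t\mid\mathcal F_t]=N_t$. Direct integration gives
$$\int_0^1k(t,s)\,dt=0,\qquad\int_0^1k(t,s)^2dt=\frac{1-s}s .$$
By the Itô isometry,
$$E\int_0^1|w_t|^2dt=\int_0^1\frac{1-s}s\,dq(s)=\sum_{j\ge2}\frac{\|\xi_j\|^2}{j-1}=2Q.$$
A component of degree one would make this integral diverge. Since the integral is finite, the stochastic Fubini theorem applies and gives $\int_0^1w_t\,dt=0$.

Because $u$ is adapted, we obtain
$$E[U\cdot\xi(B)]=E\int_0^1u_t\cdot N_t\,dt=E\int_0^1u_t\cdot w_t\,dt=E\int_0^1(u_t-U)\cdot w_t\,dt .$$
The last expression is at least $-\frac12E\int_0^1|u_t-U|^2dt-Q$. Substituting into (4) gives
$$H(\nu)\le H(\gamma)+E[U\cdot(B+\xi(B))]+Q.$$
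To conclude, use $U=X-B$ and $E[B\cdot(B+\xi(B))]=d$. ∎

### A.3 The upper and lower bounds

**Theorem 5** (The bound at an arbitrary center). *For $v\in\mathbb R^d$, let $M_v=\nabla^2\psi(v)$ and*
$$\xi^v(x)=M_v^{-1}\big(\nabla V(v+x)-\nabla\psi(v)\big)-x .$$
*Define $Q_v$ from $\xi^v$ as in Lemma 4, and let $\bar x$ be the mean of $f$. Then*
$$KL(g,f)\le\psi(0)-\psi(v)+\operatorname{tr}M_v-d-\log\det M_v+Q_v-\nabla\psi(v)\cdot(\bar x-v).$$

The last term vanishes at $v=m$. For an accurate numerical minimizer, any crude bound on $|\bar x|$ controls it.

*Proof.* By Lemma 3, $\xi^v$ has no components of degree $0$ or $1$. Let $Y\sim f$. Log-concave densities have finite entropy and moments, so Lemma 4 applies to $X=M_v(Y-v)$, whose entropy is $H(f)+\log\det M_v$.

Under the coupling of Lemma 4, convexity gives
$$V(Y)\ge V(v+B)+\nabla V(v+B)\cdot(Y-v-B).$$
We have $\nabla V(v+B)=\nabla\psi(v)+M_v(B+\xi^v(B))$, with $M_v$ symmetric. Taking expectations,
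$$E\,V(Y)\ge\psi(v)+\nabla\psi(v)\cdot(\bar x-v)+E[X\cdot(B+\xi^v(B))]-\operatorname{tr}M_v .$$
Now $\log Z=H(f)-E\,V(Y)$. When we bound $H(f)$ by Lemma 4, the correlation terms cancel:
$$\log Z\le H(\gamma)-\psi(v)+\operatorname{tr}M_v-d-\log\det M_v+Q_v-\nabla\psi(v)\cdot(\bar x-v).$$
Equation (2), applied at the origin, finishes the proof. ∎

*Proof of Theorem 1(a).* Theorem 5 at $v=m$ gives the first inequality in (1). For $t\ge\lambda$ we have $t-1-\log t\le(t-1)^2/(2\lambda)$. Hence
$$\overline{KL}-G\le\frac{\|p_1\|^2}{2\lambda}+\frac1{2\lambda^2}\sum_{j\ge2}\frac{\|p_j\|^2}{j-1}.$$
The second inequality in (1) follows from (3), because $1/(j-1)\le\min(1,3/(j+1))$ for $j\ge2$.

If $V$ is $C^3$ and $E|\nabla^3V(m+B)|^2$ is finite, then
$$4Q\le\sum_jj(j-1)\|\xi_j\|^2=\|\nabla^2\xi\|^2\le\lambda^{-2}E|\nabla^3V(m+B)|^2. \qquad ∎$$

*Proof of Theorem 1(b).* Let $F(x)=V(m+x)-|x|^2/2$, so that $\nabla F=p$ and $\nabla^2F\preceq(L-1)I$. Choose the drift $u_t=-L^{-1}E[p(B_1)\mid\mathcal F_t]$ and put $U=\int_0^1u_t\,dt$. By (3),
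$$E|U|^2\le E\int_0^1|u_t|^2dt=\frac S{L^2},\qquad E[p(B_1)\cdot U]=-\frac SL .$$
Let $\nu$ be the law of $B_1+U$. The Gibbs variational principle gives
$$KL(\gamma_m,f)=E_\gamma F+\log E_\gamma e^{-F}\ge E_\gamma F-E_\nu F-KL(\nu,\gamma).$$
By Taylor's formula and the drift inequality, the right side is at least
$$\frac SL-\frac{(L-1)S}{2L^2}-\frac S{2L^2}=\frac S{2L}.$$
By (2), $KL(g,f)=G+KL(\gamma_m,f)$. The comparison with $\overline{KL}$ follows from (1). ∎

## B Estimating the KL divergence

We work under the hypotheses of Theorem 1(c). Note that $\kappa\ge L/\lambda\ge1$.

### B.1 The tempered path

For $v\in\mathbb R^d$ and $a\in(0,1)$, set
$$R_v(x)=V(x)-\tfrac12|x-v|^2,\qquad\pi_{a,v}=e^{\chi_v(a)}\gamma_v^af^{1-a},\qquad\ell_v(a)=E_{\gamma_v}R_v-E_{\pi_{a,v}}R_v,$$
where $\chi_v(a)$ normalizes the density.

The function $\Lambda(b)=\log E_{\gamma_v}\exp[-b(R_v-E_{\gamma_v}R_v)]$ is convex, nonnegative and continuous on $[0,1]$. It satisfies $\Lambda(0)=0$, $\Lambda(1)=KL(\gamma_v,f)$ and $\Lambda'(1-a)=\ell_v(a)$. Also $\chi_v(a)=(1-a)\Lambda(1)-\Lambda(1-a)$. Therefore $\ell_v\ge0$, and
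$$KL(\gamma_v,f)=\int_0^1\ell_v(s)\,ds,\qquad\chi_v(a)\le\int_0^a\ell_v(s)\,ds. \tag{5}$$

Convexity of $V$ gives $R_v(x)-R_v(y)\le\nabla R_v(x)\cdot(x-y)+|x-y|^2/2$. Integrating against an optimal coupling,
$$\ell_v(a)\le\tfrac12E_{\gamma_v}|\nabla R_v|^2+W_2^2(\gamma_v,\pi_{a,v}). \tag{6}$$

### B.2 Transport along the path

To use (5) and (6), we need a bound on $W_2^2$ that is integrable at $a=0$. We prove it first at the center $m$ and then at the origin.

**Lemma 6.** $W_2^2(\gamma_m,\pi_{a,m})\le C\kappa^2\lambda^{-2}J\,a^{-3/4}$.

**Lemma 7.** $W_2^2(\gamma,\pi_{a,0})\le C\kappa^2\lambda^{-2}\mathcal E\,a^{-3/4}$.

*Proof of Lemma 6.* Translate so that $m=0$. If $J=0$ then $f=\gamma$, so assume $J>0$. Put
$$b=1-a,\qquad V_a=bV+\tfrac a2|x|^2,\qquad\psi_a(v)=E\,V_a(v+B).$$
Then $\pi:=\pi_{a,m}\propto e^{-V_a}$. Also $\nabla\psi_a(0)=0$, and $\nabla^2\psi_a\succeq\lambda I$ on the ball of radius $r$.

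Write the optimal map from $\gamma$ to $\pi$ as $T(x)=x+\mu+u(x)$, with $\mu$ constant and $E\,u(B)=0$. The symmetric matrix $D=\nabla u$ has eigenvalues in $(-1,w]$, where $w=a^{-1/2}\ge1$.

We start as in Cordero-Erausquin (2002). The inequality $KL(\gamma_v,\pi)\ge0$ reads $E\,V_a(T(B))-\psi_a(v)\le E\log\det(I+D)$. Convexity of $V_a$ then gives, for every $v$,
$$E\big[\nabla V_a(v+B)\cdot(\mu-v+u(B))\big]\le E\log\det(I+D). \tag{7}$$

*Step 1: a matrix form of (7).* Let $B'$ be an independent copy of $B$. For $\rho\in(0,1)$, let
$$A_\rho(x)=E\,\nabla^2V_a\big(\rho x+\sqrt{1-\rho^2}B'\big)=I+b\sum_{j\ge1}\rho^{j-1}\nabla p_j(x)\ \succeq\ 0.$$
For $\delta\in(0,1]$, put $A=\int_0^1A_\rho\,d\rho$ and $\bar A=\delta^{-1}\int_0^\delta A_\rho\,d\rho$. Then $A\succeq\delta\bar A\succeq0$. Since $\|\nabla p_j\|^2=j\|p_j\|^2$,
$$\|A-I\|^2\le J,\qquad\|\bar A-\nabla^2\psi_a(0)\|^2\le\delta^2J. \tag{8}$$
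Expanding both sides in Hermite components shows that $E[\nabla V_a(B)\cdot u(B)]=E\operatorname{tr}(AD)$. So (7) at $v=0$ becomes
$$E\big[\operatorname{tr}(AD)-\log\det(I+D)\big]\le0. \tag{9}$$

*Step 2: a scalar inequality.* Let $t\in(-1,w]$, $\beta\ge0$ and $\alpha\ge\max(0,\delta(\lambda-\beta))$. We claim that
$$\alpha t-\log(1+t)\ge\frac{\delta\lambda}{8w}t^2-100\log(1+w)\,(\alpha-1)^2-\frac{\delta w}{2\lambda}\beta^2. \tag{10}$$
There are three cases.

- If $t\le1$, then $t-\log(1+t)\ge t^2/4$. The left side is therefore at least $t^2/8-2(\alpha-1)^2$.
- If $t>1$ and $\alpha\ge0.9$, then $\log(1+t)\le0.7t$. The left side is at least $t/5\ge t^2/(5w)$.
- If $t>1$ and $\alpha<0.9$, then $\log(1+t)\le100\log(1+w)(\alpha-1)^2$. Moreover
$$\alpha t\ge\frac{\delta\lambda}wt^2-\delta\beta t\ge\frac{\delta\lambda}{2w}t^2-\frac{\delta w}{2\lambda}\beta^2.$$

*Step 3: bounding $u$.* At each point, take an orthonormal eigenbasis $(e_i)$ of $D$. Apply (10) to the $i$-th eigenvalue, with $\alpha=e_i^TAe_i$ and $\beta=|e_i^T(\bar A-\nabla^2\psi_a(0))e_i|$. Sum over $i$, take expectations, and use (8) and (9):
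$$\frac{\delta\lambda}{8w}\|D\|^2\le\Big(100\log(1+w)+\frac{\delta^3w}{2\lambda}\Big)J .$$
Choose $\delta=w^{-1/3}$ and use $\log(1+w)\le Cw^{1/6}$. By the Gaussian Poincaré inequality,
$$\|u\|^2\le\|D\|^2\le C\lambda^{-2}Jw^{3/2}=C\lambda^{-2}Ja^{-3/4}.$$

*Step 4: bounding $\mu$.* Let $s=\min(r,\sqrt J)$, and suppose that $|\mu|>s$. Apply (7) at $v=s\mu/|\mu|$, using $E\log\det(I+D)\le E\operatorname{tr}D=E[B\cdot u(B)]$. This gives
$$\lambda s(|\mu|-s)\le\nabla\psi_a(v)\cdot(\mu-v)\le\|\nabla V_a(v+B)-B\|\,\|u\|\le(\sqrt J+Ls)\|u\| .$$
Thus $|\mu|\le\sqrt J+2\kappa\|u\|$. This also holds when $|\mu|\le s$. The lemma follows from $W_2^2=|\mu|^2+\|u\|^2$. ∎

*Proof of Lemma 7.* Lemma 6, with (5) and (6), gives $\chi_m(a)\le C\kappa^2\lambda^{-2}Ja^{1/4}$. For any law $\nu$ for which the terms are finite,
$$a\,KL(\nu,\gamma_v)+(1-a)KL(\nu,f)=KL(\nu,\pi_{a,v})+\chi_v(a). \tag{11}$$
The transport inequality gives $|E_\nu x-m|^2\le2KL(\nu,\gamma_m)$. Therefore
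$$KL(\nu,\gamma)=KL(\nu,\gamma_m)+m\cdot(E_\nu x-m)+\tfrac12|m|^2\le2KL(\nu,\gamma_m)+|m|^2 .$$
Apply (11) to $\nu=\pi_{a,m}$, at both $v=0$ and $v=m$. With the last display, this yields $\chi_0(a)\le2\chi_m(a)+a|m|^2$.

Next apply (11) to $\nu=\pi_{a,0}$ at $v=0$. This gives $KL(\pi_{a,0},\gamma)\le\chi_0(a)/a$, and the transport inequality concludes. ∎

From now on, write $\pi_a=\pi_{a,0}$ and $R=R_0$. The field $\nabla R$ is $L$-Lipschitz, and $\|\nabla R(B)\|\le\sqrt J+L|m|$. Lemma 7 and (6) therefore provide an absolute constant $C_0$ such that
$$\max\big\{L^2W_2^2(\gamma,\pi_a),\ E_\gamma|\nabla R|^2,\ E_{\pi_a}|\nabla R|^2,\ \ell_0(a)\big\}\le\Omega_a:=C_0\kappa^4\mathcal E\,a^{-3/4}. \tag{12}$$

### B.3 The discretization error

The random times in the estimator follow Shen and Lee (2019). Treating the Gaussian part exactly to avoid a factor of $d$ is in the spirit of Freund, Ma and Zhang (2022), who assume a strongly log-concave prior.

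**Lemma 8.** *Fix $a\ge\eta$. Then $K$ can be coupled with a variable $K^*$ such that*
$$EK^*=\ell_0(a),\qquad\operatorname{var}K^*\le4\Omega_a/a,\qquad E|K-K^*|\le C\Omega_a\sqrt{\eta/a}.$$

*Proof.* Write $b=1-a$ and $\Omega=\Omega_a$. Couple $X_0\sim\gamma$ and $Y_0\sim\pi_a$ optimally. Let
$$dY_t=-(Y_t+b\nabla R(Y_t))\,dt+\sqrt2\,dB_t,$$
with the same Brownian motion that drives $X$. Then $Y_t\sim\pi_a$ for all $t$. Set $K^*=R(X_{Nh})-R(Y_{Nh})$. Its mean is $\ell_0(a)$. The Poincaré inequality and (12) bound its variance by $2\Omega+2\Omega/a$.

Let $F(x,u)=u+b\nabla R(x+u)$. The difference $U^*_t=Y_t-X_t$ solves
$$\dot U^*_t=-F(X_t,U_t^*)=-U_t^*-b\nabla R(Y_t).$$
Variation of constants and (12) give $\|U_t^*\|\le\sqrt\Omega$, and hence $\|\dot U_t^*\|\le2\sqrt\Omega$.

The error $\Delta_k=U_k-U^*_{kh}$ satisfies $\Delta_{k+1}=P_k+e_k+\zeta_k$, where
$$\begin{aligned}
P_k&=\Delta_k-h\big[F(X_{\tau_k},U_k)-F(X_{\tau_k},U^*_{kh})\big],\\
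e_k&=h\big[F(X_{\tau_k},U^*_{\tau_k})-F(X_{\tau_k},U^*_{kh})\big],\\
\zeta_k&=\int_{kh}^{(k+1)h}F(X_t,U_t^*)\,dt-hF(X_{\tau_k},U^*_{\tau_k}).
\end{aligned}$$
The Jacobian of $F$ in $u$ is $aI+b\nabla^2V$, which lies between $aI$ and $LI$. Since $hL\le1$,
$$|P_k|\le(1-ah)|\Delta_k|,\quad|P_k-\Delta_k|\le hL|\Delta_k|,\quad\|e_k\|\le2Lh^2\sqrt\Omega,\quad\|\zeta_k\|\le2h\sqrt\Omega .$$
Given the two paths and $\tau_0,\dots,\tau_{k-1}$, the variable $\Delta_k$ is fixed and $\zeta_k$ has mean zero. Thus $E[\Delta_k\cdot\zeta_k]=0$, and
$$\begin{aligned}
\|\Delta_{k+1}\|^2&\le(1-ah)\|\Delta_k\|^2+8Lh^2\sqrt\Omega\,\|\Delta_k\|+16h^2\Omega\\
&\le(1-ah/2)\|\Delta_k\|^2+48h^2\Omega .
\end{aligned}$$
The second line uses Young's inequality and $L^2h=\eta\le a$.

We have $\|\Delta_0\|^2\le\Omega/L^2$ and $e^{-ahN/2}\le\eta$. Iterating gives $\|\Delta_N\|^2\le97\eta\Omega/(aL^2)$. Finally,
$$|K-K^*|\le|\nabla R(Y_{Nh})|\,|\Delta_N|+\tfrac L2|\Delta_N|^2,$$
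and the Cauchy–Schwarz inequality concludes. ∎

### B.4 The total error

*Proof of Theorem 1(c).* Let $a$ be uniform again, and set $K^*=0$ when $a<\eta$. Recall that $\eta=\varepsilon^4$. By (5), (12) and Lemma 8,
$$|EK^*-KL(g,f)|\le\int_0^\eta\Omega_a\,da\le C\kappa^4\mathcal E\varepsilon,$$
$$E|K-K^*|\le C\int_\eta^1\Omega_a\sqrt{\eta/a}\,da\le C\kappa^4\mathcal E\varepsilon,$$
$$E(K^*)^2\le\int_\eta^1\big(\Omega_a^2+4\Omega_a/a\big)\,da\le C\big(\kappa^8\mathcal E^2\varepsilon^{-2}+\kappa^4\mathcal E\varepsilon^{-3}\big).$$
The mean of $\lceil\varepsilon^{-5}\rceil$ independent copies of $K^*$ thus has standard deviation at most $C\kappa^4\varepsilon(\mathcal E+\sqrt{\mathcal E})$. The triangle inequality gives the error bound.

On average, one copy of $K$ uses $\int_\eta^1(N+2)\,da\le3+2L^2\eta^{-1}\log^2(1/\eta)$ evaluations. This gives the cost. ∎

## C Two counter-examples

**The translation is needed.** Take $d=1$, $V(0)=0$ and $V'(x)=\min(x,\delta)$, with $\delta>0$. The Laplace approximation is $\gamma$. We have $E\,V''(B)\ge1/2$ and $\operatorname{var}R(B)\le E\,R'(B)^2\le1/2$. However, $V\ge0$ and $Z\ge1/\delta$, so
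$$KL(\gamma,f)\ge\log(1/\delta)-H(\gamma).$$
This is unbounded as $\delta\to0$, although the averages under $g$ itself stay controlled.

**Samples from $g$ cannot determine the divergence.** Fix $s\in(0,1)$ and $d\ge1/s$. Let
$$V_1(x)=\tfrac s2|x|^2+(1-s)\big(\sqrt{1+|x|^2}-1\big),\qquad V_2(x)=V_1(x)+\tfrac12\big(|x|-2\sqrt d\big)_+^2 .$$
The corresponding densities $f_1,f_2$ both have Laplace approximation $\gamma$. Both satisfy the hypotheses of Theorem 1(c) with $m=0$, $L=2$, $\lambda=s$, $r=\infty$ and $\mathcal E\le d$.

The Gibbs principle with trial law $N(0,I/s)$ gives
$$KL(\gamma,f_1)\ge\tfrac d2\log(1/s)-\tfrac d2-\sqrt{d/s}\ge\tfrac d2\big(\log(1/s)-3\big).$$
On the other hand, $|x|^2/4-2d\le V_2(x)\le|x|^2$, which gives $KL(\gamma,f_2)\le3d$.

The ratio of the two divergences is arbitrarily large for small $s$. Yet $V_1=V_2$ on a ball around the mode whose $\gamma$-measure is at least $1-e^{-d/2}$. So all derivatives at the mode and at $e^{o(d)}$ samples from $g$ cannot determine $KL(g,f)$ within any absolute constant factor.

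## D Proof for the logistic regression example

**The random design.** If $d\le cn$, the following hold with probability at least $1-C/n$.

1. $\sum_i\mathbf x_i\mathbf x_i^T\preceq9nI$, $\ \sum_i|\mathbf x_i|^4\le4nd^2$, and $\sum_iy_i\,\mathbf x_i\cdot\theta_0\ge cn$.
2. For every unit vector $e$, at least $n/20$ indices satisfy $y_i\,\mathbf x_i\cdot e\le-1/2$.
3. For all unit vectors $e,e'$, at least $n/3$ indices satisfy $|\mathbf x_i\cdot e|\ge1/2$, $|\mathbf x_i\cdot e'|\le2$ and $d/100\le|\mathbf x_i|^2\le100d$.

Item 1 follows from the Gaussian singular value bound and Chebyshev's inequality. For one observation, the event in item 2 has probability at least $0.56\,\sigma(-2)>0.06$. The event in item 3 has probability at least $0.61-0.05-0.17-0.01=0.38$.

Both families of events have VC dimension at most $Cd$. The expected uniform deviation of their empirical frequencies is thus at most $C\sqrt{d/n}$ (Vershynin, 2018, Theorem 8.3.23). By the bounded differences inequality, this deviation is below $0.01$ with probability at least $1-e^{-cn}$.

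**Curvature.** Item 2 gives $\phi(\theta)\ge n|\theta|/40$. Since $\phi(0)=n\log2$, we get $|\theta^\star|\le28$. Items 1 and 3 give
$$\tfrac n{12}\,\sigma'(2|\theta|)\,I\preceq\nabla^2\phi(\theta)\preceq4nI .$$
Hence $cI/n\preceq\Sigma\preceq CI/n$ and $L\le C$. Also $\nabla^2V(x)\succeq cI$ for $|x|\le\sqrt n$.

For $d\le n/8$ we have $P(|B|\le\sqrt n/2)\ge1/2$. So $\nabla^2\psi(v)\succeq\lambda I$ for $|v|\le\sqrt n/2$, with an absolute constant $\lambda\in(0,1]$. Finally, $|\nabla\phi(0)|=\frac12|\sum_iy_i\mathbf x_i|\ge cn$, which gives $|\theta^\star|\ge c$.

**Upper bound.** Since $\nabla V(0)=0$ and $\nabla^2V(0)=I$,
$$\nabla R(x)=\sum_iz_i\big[\sigma(t_i+z_i\cdot x)-\sigma(t_i)-\sigma'(t_i)\,z_i\cdot x\big]. \tag{13}$$
Each bracket is at most $(z_i\cdot x)^2$ in absolute value, and $\sum_iz_iz_i^T\preceq CI$. Therefore
$$|\nabla\psi(0)|^2\le\|\nabla R(B)\|^2\le C\sum_i|z_i|^4\le Cd^2/n .$$
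If $d/n$ is below a small absolute constant, the local strong convexity of $\psi$ gives $|m|\le|\nabla\psi(0)|/\lambda\le\sqrt n/4$. We may then take $r=\sqrt n/4$.

Since $\sqrt J\le\|\nabla R(B)\|+L|m|$, we get $\mathcal E\le Cd^2/n$ and $\kappa\le C$. Since $G\le L|m|^2/2$, inequality (1) gives $\overline{KL}\le Cd^2/n$.

**Lower bound.** Let $v=\Sigma^{-1/2}\theta^\star$, so that $z_i\cdot v=t_i$ and $|v|^2\le Cn$. By (13),
$$-v\cdot\nabla\psi(0)=\sum_it_i\big[\sigma(t_i)-E\,\sigma(t_i+z_i\cdot B)\big].$$
Every summand is nonnegative, by the symmetry of $B$ and the identity
$$\sigma(t)-\frac{\sigma(t+s)+\sigma(t-s)}2=\frac{\tanh(t/2)\,(\cosh s-1)}{2(\cosh t+\cosh s)} .$$

Apply item 3 with $e=e'=\theta^\star/|\theta^\star|$. At least $n/3$ indices have $c\le|t_i|\le C$ and $cd/n\le|z_i|^2\le C$. For these indices, restricting the expectation to $|z_i\cdot B|\le|z_i|$ shows that the summand is at least $cd/n$. Thus $|\nabla\psi(0)|\ge cd/\sqrt n$, and
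$$KL(g,f)\ge G\ge\frac{|\nabla\psi(0)|^2}{2L}\ge c\,d^2/n .$$

If $d\ge\sqrt n$, then $\mathcal E+\sqrt{\mathcal E}\le Cd^2/n\le C\,KL(g,f)$. Theorem 1(c) now gives the last claim of Corollary 2. ∎
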